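\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\rrnp}{\rr^{n\times p}}
\newcommand{\ST}{\rr_*^{n\times p}}
\newcommand{\Op}{\mathrm{O}_p}
\newcommand{\D}{\mathrm{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A short convergence proof for the geometric Newton method\\
for Oja's vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a symmetric positive-definite matrix $A$ with simple eigenvalues, Absil,
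Ishteva, De Lathauwer and Van Huffel showed that a Newton method on a quotient
manifold converges locally quadratically to the full-rank solutions of
$AX-XX^TAX=0$. We give a short proof that uses only the spectral theorem and
elementary calculus. The substitution $T=2XX^T-I$ turns their projected
equation into $TAT=A$. This equation identifies the zeros, and its derivative
shows that they are nondegenerate. Quadratic convergence follows by comparing
each iterate with a nearest solution.

\medskip\noindent
\textbf{Key words.} Oja's flow, Newton's method, invariant subspace, Riccati
equation, nonisolated zeros
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix integers $1\le p<n$ and a real symmetric positive-definite matrix $A$ of
order $n$. Oja's vector field~\cite{Oja82,Oja89} is
\begin{equation}\label{eq:F}
F:\rrnp\to\rrnp:\ X\mapsto AX-XX^TAX .
\end{equation}
Its full-rank zeros are the orthonormal bases of the $p$-dimensional invariant
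subspaces of $A$, and its flow is a classical model of principal subspace
extraction~\cite{YHM94}. Since $F(XQ)=F(X)Q$ for every $Q$ in the orthogonal
group $\Op$, these zeros come in orbits. For $p\ge2$ the derivative of $F$ is
therefore singular at all of them, and the usual local theory of Newton's
method~\cite{DS83} does not apply.

Absil, Ishteva, De Lathauwer and Van Huffel~\cite{AIDV09} replaced $F$ by a
projected field and applied Newton's method on the quotient by $\Op$. When the
eigenvalues of $A$ are simple, their main result has three parts: the
projection creates no new full-rank zeros, these zeros are nondegenerate modulo
$\Op$, and the iteration converges locally quadratically to each orbit of
zeros. The first part is proved with the spectrum of a Sylvester operator. The
second uses a $3\times3$ block decomposition of the Jacobian, in which one
diagonal block is again a Sylvester operator and another is known to be
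nonsingular from~\cite{LE02,ASVM04}. The third requires a manifold structure,
an affine connection and a retraction on the quotient, so that the convergence
theorem for Newton's method on manifolds~\cite{ADM02,AMS08} can be invoked.

Two later works bear on the third part. Sprecher~\cite{Spr16} gave a direct
convergence proof for a geometric Newton method that seeks a critical point of
a function on a Riemannian manifold, assuming an invertible Hessian.
Zeng~\cite{Zen21} proved quadratic convergence to nonisolated zeros, under a
rank condition, for a different iteration based on a truncated singular value
decomposition of the Jacobian. Neither theorem is stated for the iteration
of~\cite{AIDV09}, and in both the nondegeneracy is a hypothesis.

In this paper, we prove all three parts, for the same algorithm and under the
same assumptions, from two identities. The first, \eqref{eq:key}, expresses the
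projected field through $T=2XX^T-I$. The projection drops out of it, so we
never compute the Jacobian or split it into blocks. The second,
\eqref{eq:error}, is an exact formula for the error after one step, and it
takes the place of the theory of Newton's method on manifolds.

The ingredients have a history. Passing from $X$ to $XX^T$ is known to turn
Oja's flow into a Riccati equation~\cite{YHM94}; see~\cite[\S III]{TO25} for a
recent use. Our first identity is this Riccati equation with the square
completed. The representation of a subspace by a symmetric involution is
developed in~\cite{LLY20}. The convergence argument adapts the textbook Newton
estimate~\cite{DS83}, using the standard fact that the error to a nearest
solution is normal to the solution set (compare~\cite[Lemma~2.2]{Zen21}). Our
contribution is the proof assembled from these ideas. It relies on no result
from the cited works.

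\section{The geometric Newton iteration}
\label{sec:method}

As in~\cite{AIDV09}, the eigenvalues of $A$ are taken to satisfy
\begin{equation}\label{eq:simple}
\lambda_1>\cdots>\lambda_n>0 .
\end{equation}
Let $\calE_1,\dots,\calE_N$ be the $p$-dimensional invariant subspaces of $A$,
write $\col(X)$ for the column space of $X$, and set
\[
\calS_i=\{X\in\rrnp:\ X^TX=I,\ \col(X)=\calE_i\}.
\]
Each $\calS_i$ is compact and is a single orbit $V\Op$. Norms and distances of
matrices are taken in the Frobenius norm.

Let $\ST$ be the open set of full-rank $n\times p$ matrices. For $X\in\ST$, put
$X^\dagger=(X^TX)^{-1}X^T$ and
\begin{equation}\label{eq:P}
P_XZ=Z-X\skw(X^\dagger Z),\qquad\text{where } \skw(B)=\tfrac12(B-B^T).
\end{equation}
Since $X^\dagger X=I$, the linear map $P_X$ is a projector, with kernel
$\{X\Omega:\Omega^T=-\Omega\}$ and image
\[
\calH_X=\{Z\in\rrnp:\ X^\dagger Z \text{ is symmetric}\}.
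\]
The \emph{projected Oja vector field} and its \emph{Jacobian} are
\[
\xi(X)=P_XF(X),\qquad
J_X:\calH_X\to\calH_X:\ Z\mapsto P_X\,\D\xi(X)[Z],
\]
where $\D$ is the ordinary derivative. Both $P_X$ and $\xi(X)$ are smooth
functions of $X\in\ST$. In~\cite{AIDV09}, $P_X$, $\xi$ and $J_X$ are the
horizontal projector $P^{\mathrm h}_X$, the lifted field $\overline\xi$ and the
lifted Jacobian. A zero $X$ of $\xi$ is \emph{nondegenerate} if $J_X$ is
invertible.

\begin{algo}[{\cite[Algorithm~1]{AIDV09}}]\label{al:N}
Given $X_0\in\ST$, for $k=0,1,2,\dots$, solve
\begin{equation}\label{eq:N}
J_{X_k}Z=-\xi(X_k),\qquad Z\in\calH_{X_k},
\end{equation}
and set $X_{k+1}=X_k+Z$.
\end{algo}

Writing out the derivative in~\eqref{eq:N} gives the explicit linear
system~\cite[(22)]{AIDV09}, which we shall not need.

\section{Zeros of the projected Oja vector field}
\label{sec:zeros}

Let $L_XZ=ZX^T+XZ^T$ be the derivative of $X\mapsto XX^T$. If $\Omega$ is
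skew-symmetric, then $L_X(X\Omega)=0$. Hence
\begin{equation}\label{eq:LP}
L_XP_X=L_X .
\end{equation}
With $\Pi=XX^T$, it follows that $L_X\xi(X)=L_XF(X)=A\Pi+\Pi A-2\Pi A\Pi$.
Completing the square, we obtain for every $X\in\ST$
\begin{equation}\label{eq:key}
2\bigl(\xi(X)X^T+X\xi(X)^T\bigr)=A-TAT,\qquad T=2XX^T-I .
\end{equation}

\begin{proposition}[zeros]\label{pr:zeros}
For $X\in\ST$, the following are equivalent:
\textup{(a)} $\xi(X)=0$;
\textup{(b)} $X^TX=I$ and $A\col(X)\subseteq\col(X)$;
\textup{(c)} $F(X)=0$.
When they hold, $T^2=I$ and $AT=TA$.
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). By~\eqref{eq:key}, $TAT=A$. If $v$ is an eigenvector of
the symmetric matrix $T$ with eigenvalue $t$, then $t^2v^TAv=v^TAv>0$, so
$t=\pm1$. Thus $T^2=I$, and $TAT=A$ becomes $AT=TA$. Since
$T^2-I=4X(X^TX-I)X^T$ and $X$ has full rank, $X^TX=I$. Since $A$ commutes with
$XX^T$, it preserves the range $\col(X)$ of $XX^T$.

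(b)$\Rightarrow$(c). The orthogonal projector $XX^T$ onto $\col(X)$ fixes the
columns of $AX$.

(c)$\Rightarrow$(a) holds by the definition of $\xi$.
\end{proof}

The zeros of $\xi$ are therefore the points of $\calS_1\cup\dots\cup\calS_N$.
To show that they are nondegenerate, we differentiate the same identity.

\begin{proposition}[nondegeneracy]\label{pr:nondeg}
Under~\eqref{eq:simple}, $J_X$ is invertible at every zero $X\in\ST$ of $\xi$.
\end{proposition}

\begin{proof}
Let $Z\in\calH_X$ satisfy $J_XZ=0$, and put $\Delta=L_XZ$.
Differentiate~\eqref{eq:key} at $X$ in the direction $Z$. Because $\xi(X)=0$,
the left-hand side gives $2L_X\D\xi(X)[Z]$, which equals $2L_XJ_XZ=0$
by~\eqref{eq:LP}. The derivative of $T$ is $2\Delta$. Therefore
\[
\Delta AT+TA\Delta=0 .
\]
By Proposition~\ref{pr:zeros}, $A$ and $T$ have a common orthonormal
eigenbasis, in which $AT=TA$ is diagonal with entries $\sigma_j=\pm\lambda_j$.
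In this basis the equation reads
\begin{equation}\label{eq:sigma}
(\sigma_j+\sigma_k)\Delta_{jk}=0,\qquad 1\le j,k\le n .
\end{equation}
The $\lambda_j$ are positive and distinct, so no sum $\sigma_j+\sigma_k$
vanishes, and $\Delta=0$. As $X^TX=I$ and $X^TZ$ is symmetric, we get first
$2X^TZ=X^T\Delta X=0$ and then $Z=\Delta X=0$.
\end{proof}

\section{Local quadratic convergence}
\label{sec:conv}

Fix $i$ and write $d(X)=\dist(X,\calS_i)$. Because $\calS_i$ is one orbit and
$\Op$ acts by isometries, $d(X)$ is also the Hausdorff distance between the
orbits $X\Op$ and $\calS_i$.

\begin{theorem}[convergence]\label{th:conv}
Under~\eqref{eq:simple}, there exist $\delta,C>0$ such that, whenever
$d(X_0)\le\delta$, Algorithm~\ref{al:N} defines a unique sequence $(X_k)$ in
$\ST$, and
\[
d(X_{k+1})\le C\,d(X_k)^2\le\tfrac12\,d(X_k)\qquad\text{for all }k\ge0 .
\]
In particular, $X_k\Op$ converges quadratically to $\calS_i$.
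\end{theorem}

\begin{proof}
Consider the linear map
\[
M_X:\rrnp\to\rrnp:\ Z\mapsto P_X\,\D\xi(X)[Z]+(Z-P_XZ).
\]
Its two terms lie in the image and in the kernel of $P_X$, respectively. So,
for $W\in\calH_X$, the equation $M_XZ=W$ holds if and only if $Z\in\calH_X$ and
$J_XZ=W$. Taking $W=0$, Proposition~\ref{pr:nondeg} shows that $M_X$ is
invertible for $X\in\calS_i$. By continuity and compactness, there is $r>0$
such that, on the compact set $\calN=\{X:d(X)\le r\}$, every $X$ has full rank
and $M_X^{-1}$ exists and is bounded. Taking $W=-\xi(X)$, we see that the
successor of $X\in\calN$ in Algorithm~\ref{al:N} is uniquely defined and equals
$X_+=X-M_X^{-1}\xi(X)$.

Let $X_*$ be a point of $\calS_i$ nearest to $X\in\calN$, and let $E=X-X_*$.
For every skew-symmetric $\Omega$, the function
$t\mapsto\|X-X_*e^{t\Omega}\|^2$ is minimal at $t=0$, so
$\tr(E^TX_*\Omega)=0$. Thus $X_*^TE$ is symmetric, that is, $P_{X_*}E=E$.
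Together with $P_X\xi(X)=\xi(X)$, this gives
\begin{equation}\label{eq:error}
M_X(X_+-X_*)=M_XE-\xi(X)
=P_X\bigl(\D\xi(X)[E]-\xi(X)\bigr)+(P_{X_*}-P_X)E .
\end{equation}
The segment from $X$ to $X_*$ lies in $\calN$, where $P_X$, its derivative and
the second derivative of $\xi$ are bounded. Hence, uniformly in $X\in\calN$, we
have $P_{X_*}-P_X=O(\|E\|)$ and, by Taylor's formula,
\[
0=\xi(X_*)=\xi(X)-\D\xi(X)[E]+O(\|E\|^2).
\]
The right-hand side of~\eqref{eq:error} is therefore $O(\|E\|^2)$, and there is
$C>0$ such that
\begin{equation}\label{eq:step}
d(X_+)\le\|X_+-X_*\|\le C\,d(X)^2\qquad\text{for all }X\in\calN .
\end{equation}
The theorem follows by induction, with $\delta=\min\{r,1/(2C)\}$.
\end{proof}

This completes the proof of the result of~\cite{AIDV09}. The same estimate also
shows that the matrices $X_k$ converge, and not only their orbits.

\begin{corollary}\label{co:point}
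Under the hypotheses of Theorem~\ref{th:conv}, $X_k$ tends to some
$X_\infty\in\calS_i$, and
$\|X_{k+1}-X_\infty\|\le3C\|X_k-X_\infty\|^2$ for all $k\ge0$.
\end{corollary}

\begin{proof}
Put $d_k=d(X_k)$. By~\eqref{eq:step},
$\|X_{k+1}-X_k\|\le d_k+Cd_k^2\le\frac32d_k$. Since $d_{k+1}\le d_k/2$, the
sequence has a limit $X_\infty\in\calS_i$, and
$d_k\le\|X_k-X_\infty\|\le3d_k$. Now use $d_{k+1}\le Cd_k^2$.
\end{proof}

We close this section with two remarks, neither of which is used above.

First, Theorem~\ref{th:conv} is also quadratic convergence in the sense of
charts on the manifold $\ST/\Op$. Fix $V\in\calS_i$. Since $\calH_V$ is
complementary to the tangent space $\ker P_V$ of the orbit, the map
$E\mapsto(V+E)\Op$, for small $E\in\calH_V$, parametrizes the quotient near
$\calS_i$. If $VQ$ is a point of $\calS_i$ nearest to $X$, then $V$ is nearest
to $XQ^T$, so $E=XQ^T-V$ lies in $\calH_V$. Thus, for small $d(X)$, the
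coordinate of $X\Op$ has norm exactly $d(X)$.

Second, the simplicity of the eigenvalues entered only
after~\eqref{eq:sigma}. There $\sigma_j=\lambda_j$ for eigenvectors in
$\col(X)$ and $\sigma_j=-\lambda_j$ for eigenvectors orthogonal to it. So the
proofs apply to any symmetric positive-definite $A$ and to the orthonormal
bases of any $p$-dimensional invariant subspace $\calE$, provided that the
restrictions of $A$ to $\calE$ and $\calE^\perp$ have no eigenvalue in common.

\section{Conclusion}
\label{sec:conclusion}

For a symmetric positive-definite $A$ with simple eigenvalues, the algebraic
part of the analysis of Algorithm~\ref{al:N} comes down to the equation
$TAT=A$. Its symmetric solutions are the involutions that commute with $A$, and
its linearization at such a solution multiplies each entry by a nonzero number.
Local quadratic convergence then requires one Taylor expansion, because the
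error to a nearest solution belongs to the horizontal space at that solution.
The quotient manifold explains how the algorithm was found, but it is not
needed to prove that the algorithm converges.

\end{document}
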